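# Near-Minimax Reward-Free CVaR Reinforcement Learning in $H\log_2 A$ Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free reinforcement learning (RL) explores an environment once and then plans for rewards that are revealed later. For the Conditional Value-at-Risk (CVaR) with tolerance $\tau$, Ni, Liu and Lai (2024) showed that $\tilde{\mathcal O}(S^2AH^4/(\tau^2\epsilon^2))$ episodes suffice, using a new policy in every episode. We reduce both the number of episodes and the number of policy deployments. For every $R\ge1$, our algorithm deploys at most $R$ Markov policies and solves $M$ adaptively chosen CVaR tasks from

$$\tilde{\mathcal O}\left(A^{(H-2)/R}\cdot\frac{SAH^3}{\tau\epsilon^2}\Big(\min\{S,\log M\}+\log\frac e\delta\Big)\right)$$

episodes. The bound holds for all $\epsilon\le H$ and $\tau\le 1$ and has no lower-order term. With $R=\lceil H\log_2A\rceil$, it matches up to logarithms a lower bound that we prove for unlimited deployments. We also show that $R$ deployments force $\Omega(A^{1+\lfloor (H-2)/R\rfloor}/(\tau\epsilon))$ episodes. Hence our exponent of $A$ is exact whenever $R$ divides $H-2$, and linear dependence on $A$ requires at least $H-1$ deployments.

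## 1. Introduction

An RL agent has to explore before it can act well, and exploring again for each new objective is wasteful. In reward-free RL (Jin et al., 2020), one dataset is collected without rewards and is reused for later tasks. For the expected return, the minimax cost of serving all rewards is $\tilde\Theta(S^2AH^3/\epsilon^2)$ episodes (Ménard et al., 2021; Ridel & Cohen, 2026). For polynomially many rewards fixed in advance, the leading term is smaller by a factor $S$, although the bounds of (Li et al., 2024; Ridel & Cohen, 2026) retain lower-order terms that are at least quadratic in $S$. Risk-neutral learning for a finite set of rewards is also studied by (Chen & Zhang, 2026).

When rare failures matter, a common objective is CVaR, the mean of the worst $\tau$-fraction of returns (Rockafellar & Uryasev, 2000). Regret bounds for a known reward are given by (Wang et al., 2023; Chen, 2026). The reward-free CVaR problem, CVaR-RF, was introduced by (Ni et al., 2024). Their main theorem gives the upper bound $\tilde{\mathcal O}(S^2AH^4/(\tau^2\epsilon^2))$, and they prove the lower bound $\Omega(S^2AH^2/(\tau\epsilon^2))$ for unlimited adaptively chosen rewards.

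Their algorithm changes its policy after every episode. This is costly in safety-critical applications, where each policy must be reviewed before it is deployed. Learning with few deployments has been studied for the expected return (Huang et al., 2022; Qiao et al., 2022; Zhang et al., 2022). These methods can use about $H$ deployments, but they pay extra polynomial factors or large lower-order terms. We therefore ask:

*Can CVaR-RF be solved at the minimax sample complexity with a nearly minimal number of deployments?*

We show that it can.

**Contribution:** Let $M$ be the number of tasks, each of which may depend on the policies returned for earlier tasks, and put

$$N^\star=\frac{SAH^3}{\tau\epsilon^2}\Big(\min\{S,\log M\}+\log\frac e\delta\Big).$$

We prove that $\tilde{\mathcal O}(A^{(H-2)/R}N^\star)$ episodes suffice with $R$ deployments (Theorem 4.6). We also prove that $\Omega(N^\star)$ episodes are necessary with any number of deployments (Theorem 5.1), and that the exponential dependence on $H/R$ is unavoidable (Theorem 5.2).

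At $R=\lceil H\log_2A\rceil$, our bound improves that of (Ni et al., 2024) by a factor $H/\tau$ for unlimited rewards and by $SH/\tau$ for polynomially many. To our knowledge, the combination of sample and deployment bounds is new even for $\tau=1$. The table omits logarithmic factors other than $\log M$.

| Work | Objective | Rewards | Episodes | Deployments |
|---|---|---|---|---|
| Ménard et al. (2021) | mean | all | $S^2AH^3/\epsilon^2$ | one per episode |
| Qiao et al. (2022) | mean | all | $S^2AH^5/\epsilon^2$ + lower order | $O(H)$ |
| Li et al. (2024) | mean | polynomially many, fixed | $SAH^3/\epsilon^2+S^4A^4H^6/\epsilon$ | $O(H)$ |
| Ridel & Cohen (2026) | mean | polynomially many, fixed | $SAH^3/\epsilon^2+S^2AH^4/\epsilon$ | $S^2AH^4/\epsilon$ |
| Ni et al. (2024) | CVaR | all | $S^2AH^4/(\tau^2\epsilon^2)$ | one per episode |
| Theorem 4.6 | CVaR | $M$, adaptive | $SAH^3\min\{S,\log eM\}/(\tau\epsilon^2)$ | $\lceil H\log_2A\rceil$ |

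**Challenges:** 1). A greedy exploration policy may visit very few state-action pairs, so it has to be changed often. Computing a good mixture in an estimated model instead requires an accurate model, which creates lower-order terms. We multiply the probability of each action by its estimated uncertainty under the *current* policy. This is the update of reward-weighted regression (Dayan & Hinton, 1997; Štrupl et al., 2022), applied to the $1/n$ bonuses of (Ménard et al., 2021). Our main observation is that the geometric mean of $R$ such on-policy uncertainties controls the uncertainty of *every* policy, within a factor $A^{(H-2)/R}$.

2). The same samples are reused across deployments and tasks, and uniform concentration would cost a factor $S$. We avoid this cost with methods from adaptive data analysis (Dwork et al., 2015). We also keep the episodes that determine visit counts separate from those used for estimation.

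**Outline:** Sections 2 and 3 describe the model and the problem. Section 4 contains the algorithms and the upper bound, Section 5 the lower bounds, and Section 6 concludes. Full proofs are in the appendices.

## 2. Preliminaries

We consider a tabular Markov decision process (MDP) with state set $\mathcal S$ of size $S$, action set $\mathcal A$ of size $A\ge2$, and horizon $H\ge2$. The initial distribution and the transition kernels $\mathbb P_h(\cdot|s,a)$ are unknown. A reward function has deterministic values $r_h(s,a)\in[0,1]$, and the return is $Z=\sum_{h=1}^Hr_h(s_h,a_h)$. Policies may be randomized and history-dependent.

The last transition does not affect $Z$, so the relevant triples form the set $\mathcal X=[H-1]\times\mathcal S\times\mathcal A$. For $x=(h,s,a)$, let $\mathbb P_xf$ and $\mathrm{Var}_x(f)$ be the mean and variance of $f$ under $\mathbb P_h(\cdot|s,a)$. Along a trajectory we write $x_h=(h,s_h,a_h)$. For any measure $q$ on $\mathcal S$, we write $qf=\sum_sq(s)f(s)$. Logarithms are natural unless a base is shown.

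For $\tau\in(0,1]$, the CVaR of a policy $\pi$ from state $s$ is

$$\mathrm{CVaR}^\pi_\tau(s;r)=\max_{b\in[0,H]}\big\{b-\tau^{-1}\mathbb E_\pi[(b-Z)^+\mid s_1=s]\big\}.\tag{1}$$

Its supremum over $\pi$ is $\mathrm{CVaR}^\star_\tau(s;r)$. CVaR is monotone in the return, and adding a constant to the return adds that constant to the CVaR.

**Reward-Free RL:** The exploration phase consists of *deployments*. In a deployment, the agent commits to a list of policies, runs each for one episode, and then receives the trajectories. Our algorithm uses copies of a single Markov policy in each list. In the planning phase, rewards are revealed and no more episodes are allowed.

## 3. Problem Statement

A *task* is a pair $(r,\tau)$. As in (Ni et al., 2024), the error of a policy is

$$\mathrm{Gap}(\pi;r,\tau)=\mathbb E_{s_1}\big[\mathrm{CVaR}^\star_\tau(s_1;r)-\mathrm{CVaR}^\pi_\tau(s_1;r)\big].$$

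A *designer* submits tasks $(r^j,\tau_j)$ one at a time, and receives a policy $\hat\pi^j$ before choosing the next task. The designer may be randomized and may know the MDP. It sees the exploration data only through the returned policies.

**Definition 3.1.** (PAC algorithm for $M$ tasks) Let $M\in\{1,2,\dots,\infty\}$. An algorithm is $(\epsilon,\delta,M)$-PAC at tolerance $\tau$ if, for every MDP and every designer who submits at most $M$ tasks with $\tau_j\ge\tau$,

$$\Pr\big(\mathrm{Gap}(\hat\pi^j;r^j,\tau_j)\le\epsilon\text{ for all }j\big)\ge1-\delta.$$

The case $M=1$ already implies Definition 3.2 of (Ni et al., 2024), in which the reward is fixed outside the probability. Their proof covers all rewards at once, and their lower bound concerns $M=\infty$.

## 4. Main Results

We first show that the exploration phase makes the uncertainty of every policy small. We then show that this suffices for CVaR planning.

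**Notation:** There are $R$ deployments of $2B$ episodes each. We set $K=RB$ and assume $K\ge2$, so the total number of episodes is $2K$.

### 4.1. Exploration Phase

Both phases access transition samples only through the following estimator.

**Lemma 4.1.** (Reusable estimator) *Let $2\le m\le K$, $k\in\{1,2,\dots,\infty\}$, $\beta\in(0,1)$, $L_K=\lceil\log_2K\rceil$, and*

$$\kappa=15\min\Big\{768L_K^3\log(eKS)\log\frac{8L_K^2(2k+K)}{\beta},\ \ S\log(K+1)+\log\frac1\beta\Big\}.$$

*There is a deterministic procedure that holds $m$ independent samples from an unknown distribution $p$ on $\mathcal S$ and answers each query $(f,\lambda)\in[0,1]^{\mathcal S}\times(0,1]$ with a number $U(f,\lambda)\in[0,1]$. Suppose that at most $k$ queries are chosen, using earlier answers and randomness independent of the samples. Then, with probability at least $1-\beta$, every answer satisfies*

$$pf\le U(f,\lambda)\le pf+\lambda\mathrm{Var}_p(f)+\frac{\kappa}{\lambda m}.$$

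*Proof.* See Appendix D.2. □

The construction uses multiplicative weights (Hardt & Rothblum, 2010) and the counting of short transcripts (Dwork et al., 2015; Blum & Hardt, 2015). Variance-dependent guarantees for adaptive queries appear in (Feldman & Steinke, 2017). A recent finite-universe mechanism with additive error also counts the corrections of a multiplicative-weights learner (Gribelyuk et al., 2026, Theorem 5.2). We use Lemma 4.1 as a tool and prove the form we need.

From now on, $k=3MHK$ and $\beta=\delta/(4SAHK)$. Thus $\kappa\ge\max\{2,\log(1/\beta)\}$ and

$$\kappa=O\Big(\log^5(SAHK)\big(\min\{S,\log M\}+\log(e/\delta)\big)\Big).\tag{2}$$

**Algorithm 1** CVaR-RF-Batch

Let $\pi^1$ be uniform. For each $x\in\mathcal X$, start with an empty list $\mathcal D_x$ and the trivial estimator $U_x\equiv1$. For $t=1,\dots,R$:

1. **Deploy.** Run $\pi^t$ for $B$ *counting* episodes and $B$ *sampling* episodes. Let $n^t(x)$ be the number of visits to $x$ in all counting episodes so far. For each visit to $x$ in a sampling episode, append the next state to $\mathcal D_x$.

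2. **Refresh.** For each $x$, let $m$ be the largest power of two with $\kappa\le m\le n^t(x)/16$, if there is one. If $m$ is new, replace $U_x$ by the estimator of Lemma 4.1 built from entries $m+1,\dots,2m$ of $\mathcal D_x$. Fill missing entries with a fixed state. For every $x$, set
$$c^t(x)=\min\{1,32\kappa/n^t(x)\},\qquad\text{where }1/0=\infty.$$

3. **Evaluate.** Set $E^t_{H-1}(s)=\max_ac^t(H-1,s,a)$. For $h=H-2,\dots,1$ and $x=(h,s,a)$, set
$$E_h^t(s,a)=\min\{1,\ c^t(x)+U_x(E^t_{h+1},1/4)\},\qquad E^t_h(s)=\sum_a\pi^t_h(a|s)E^t_h(s,a).$$
The query $E^t_{h+1}$ is the function of the state alone.

4. **Reweight.** For $h\le H-2$, set
$$\pi_h^{t+1}(a|s)=\pi_h^t(a|s)\,\frac{E_h^t(s,a)}{E_h^t(s)}.\tag{3}$$
The policy remains uniform at steps $H-1$ and $H$.

Return the current estimators $(U_x)_{x\in\mathcal X}$.

All values in (3) are positive because $c^t>0$. Let $d^t(x)$ be the probability that $\pi^t$ visits $x$, and let $\bar n^t(x)=B\sum_{i\le t}d^i(x)$.

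**Lemma 4.2.** *With probability at least $1-\delta$, the following event $\mathcal E$ holds. For all $t$ and $x$,*

$$c^t(x)\le\bar c^t(x):=\frac{128\kappa}{\bar n^t(x)+1},\tag{4}$$

*and every answer given in iteration $t$ satisfies*

$$\mathbb P_xf\le U_x(f,\lambda)\le\mathbb P_xf+\lambda\mathrm{Var}_x(f)+c^t(x)/\lambda.\tag{5}$$

*Every answer given during planning (Algorithm 2) satisfies (5) with $t=R$.*

*Proof.* See Appendix A.1. □

Define the *uncertainty* of a trajectory by

$$W=\min\Big\{1,\sum_{h<H}c^R(x_h)\Big\}.$$

The next lemma is the central step. Its right side involves only the $R$ deployed policies, while its left side involves an arbitrary policy.

**Lemma 4.3.** (Geometric mean bound) *On $\mathcal E$, every history-dependent policy $\pi$ and every state $s$ satisfy*

$$\mathbb E_\pi[W\mid s_1=s]\le2A^{(H-2)/R}\Big(\prod_{t=1}^RE_1^t(s)\Big)^{1/R}.$$

*Proof.* See Appendix A.2. □

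Here and below, $\mathbb E_\pi$ refers to a fresh episode with the data held fixed. Each $E^t_1$ measures the uncertainty of a policy that has just been run, so these values are small on average.

**Lemma 4.4.** (Coverage) *On $\mathcal E$,*

$$\sup_\pi\mathbb E_\pi[W]\le\zeta:=5120\,A^{(H-2)/R}\,\frac{\kappa SAH\log(K+1)}{K}.$$

*Proof.* See Appendix A.3. □

### 4.2. Planning Phase

We plan in the budget-augmented MDP of (Bäuerle & Ott, 2011), with rewards rounded to a grid as in (Wang et al., 2023; Ni et al., 2024). Each expectation is replaced by its upper estimate.

**Algorithm 2** CVaR-RF-Pessimistic-Planning

Given a task $(r,\tau)$:

1. Set $\lambda=\sqrt{\zeta/\tau}$. If $\lambda>1/4$, return the uniform policy.

2. Set $\eta=1/\lceil1/\lambda\rceil$, $\tilde r=\eta\lfloor r/\eta\rfloor$ and $\mathcal B=\{0,\eta,\dots,H\}$.

3. For $b\in\mathcal B$, set $Q_H(s,b,a)=(b-\tilde r_H(s,a))^+/H$. With $V_h(s,b)=\min_aQ_h(s,b,a)$, compute for $h=H-1,\dots,1$
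$$Q_h(s,b,a)=U_{(h,s,a)}\Big(V_{h+1}\big(\cdot,(b-\tilde r_h(s,a))^+\big),\lambda\Big).$$

4. Return the policy that starts with $b_1\in\arg\max_{b\in\mathcal B}\{b-HV_1(s_1,b)/\tau\}$, plays $a_h\in\arg\min_aQ_h(s_h,b_h,a)$, and updates $b_{h+1}=(b_h-\tilde r_h(s_h,a_h))^+$.

Since $\zeta\ge1/K$, we have $|\mathcal B|\le2HK$. Each estimator therefore receives at most $R+2MHK\le k$ queries in total. Exploration, and planning for one task, each take a number of arithmetic operations polynomial in $S,A,H,K$.

**Lemma 4.5.** (Correctness) *On $\mathcal E$, the policy $\hat\pi$ returned for each submitted task $(r,\tau)$ satisfies $\mathrm{Gap}(\hat\pi;r,\tau)\le7H\sqrt{\zeta/\tau}$.*

*Proof.* See Appendix B. □

**Theorem 4.6.** (Upper Bound for Sample and Deployment Complexity) *Let $R\ge1$, $M\in\{1,2,\dots,\infty\}$, $\epsilon\in(0,H]$, $\tau\in(0,1]$ and $\delta\in(0,1)$. Put*

$$N=A^{(H-2)/R}\,\frac{SAH^3}{\tau\epsilon^2}\Big(\min\{S,\log M\}+\log\frac e\delta\Big).$$

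*Algorithms 1 and 2 are $(\epsilon,\delta,M)$-PAC at tolerance $\tau$ with at most $R$ deployments and $O(N\log^6N)$ episodes. In particular, $\lceil H\log_2A\rceil$ deployments and $\tilde{\mathcal O}(N^\star)$ episodes suffice.*

*Proof.* At $R=\lceil H\log_2A\rceil$ we have $A^{(H-2)/R}\le2$, so we may assume that $R$ is no larger than this value. Then $R\le SAH\le N$.

By Lemmas 4.2 and 4.5, it suffices to have $\zeta\le\tau\epsilon^2/(49H^2)$. By (2), this holds when $K\ge CN\log^6(SAHK)$ for a universal constant $C$. Some multiple $K$ of $R$ with $K=O(N\log^6N)$ satisfies this condition. □

For $M=\infty$, the estimator is accurate for all queries on a single event (Appendix D.2). In that case the guarantee holds for all rewards simultaneously, even if the designer reads the dataset.

### 4.3. Adaptability to Varying Risk Tolerances

For a given batch size, Algorithm 1 uses neither $\epsilon$ nor $\tau$. One dataset therefore gives a guarantee at every tolerance, including tolerances smaller than the one planned for.

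**Proposition 4.7.** *Fix $R$, $B$, $M$ and $\delta$. With probability at least $1-\delta$, each of $M$ adaptively chosen tasks $(r^j,\tau_j)$, with arbitrary $\tau_j\in(0,1]$, satisfies*

$$\mathrm{Gap}(\hat\pi^j;r^j,\tau_j)\le501\sqrt{\frac{A^{(H-2)/R}\,\kappa SAH^3\log(K+1)}{\tau_jK}}.$$

*Proof.* Substitute the definition of $\zeta$ into Lemma 4.5. □

## 5. Lower Bound

The first theorem shows that more deployments cannot improve on $N^\star$.

**Theorem 5.1.** *Let $S\ge256\log(3SAH)$, $H\ge4\log_2S+4$, $\tau\in(0,1]$, $\epsilon\le H/144$ and $\delta\le1/4$. Every $(\epsilon,\delta,M)$-PAC algorithm at tolerance $\tau$ uses $\Omega(N^\star)$ episodes in expectation on some MDP. This holds with unlimited deployments, and even if the tasks are chosen non-adaptively.*

*Proof Sketch.* An informative part of the MDP is entered with probability $\tau$. It contains $\Omega(SAH)$ transitions, each hiding a codeword. For any one of these transitions, a list of at most $M$ rewards identifies its codeword. Since the explorer does not know the list, it must learn enough about every transition. Appendix C.1 gives the proof. □

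The second theorem gives the cost of using fewer deployments.

**Theorem 5.2.** *Let $S\ge3$, $\tau\in(0,1]$, $\epsilon\le1/3$ and $\delta\le1/4$. If an $(\epsilon,\delta,1)$-PAC algorithm at tolerance $\tau$ always uses at most $R$ deployments and at most $N_0$ episodes, then*

$$N_0\ge\frac{A^{1+\lfloor(H-2)/R\rfloor}}{12\tau\epsilon}.$$

*Proof Sketch.* We use a combination lock with $H-1$ digits. With fewer episodes, each deployment is likely to reveal at most $\lfloor(H-2)/R\rfloor$ further digits, so the last digit stays unknown. Appendix C.2 gives the proof. □

The exponent of $A$ in Theorem 4.6 is $1+(H-2)/R$, which is therefore exact whenever $R$ divides $H-2$. Moreover, $R\le H-2$ forces at least quadratic dependence on $A$. An algorithm that attains $\tilde{\mathcal O}(N^\star)$ thus needs at least $H-1$ deployments when $A$ is large.

## 6. Conclusion

We have shown that CVaR-RF can be solved at the minimax sample complexity, up to logarithms, with $\lceil H\log_2A\rceil$ deployments. The upper bound covers every accuracy, every tolerance and any number of adaptively chosen tasks.

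Three gaps remain. The logarithmic factors are not optimized. The number of deployments needed for the minimax rate is determined only within a factor of order $\log A$. For $R\ll H\log A$, we do not determine the optimal dependence on $S$, $H$ and $\epsilon$.

## A. Proof of Exploration Phase

### A.1. Proof of Lemma 4.2

**Counts.** Let $\iota_0=\log(1/\beta)\le\kappa$, and let $\tilde n^t(x)$ be the length of $\mathcal D_x$ after deployment $t$. A Bernoulli variable $I$ with mean $d$ satisfies $\mathbb Ee^{I}\le e^{2d}$ and $\mathbb Ee^{-I}\le e^{-d/2}$. Apply Ville's inequality to the resulting exponential supermartingales. With probability at least $1-3SAH\beta$, for all $t$ and $x$,

$$\tfrac12\bar n^t(x)-\iota_0\le n^t(x)\le2\bar n^t(x)+\iota_0,\qquad\tilde n^t(x)\ge\tfrac12\bar n^t(x)-\iota_0.\tag{6}$$

On this event, $c^t\le64\kappa/(n^t+32\kappa)\le128\kappa/(\bar n^t+1)$, which is (4).

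Whenever an estimator is built, $n^t\ge16m\ge16\iota_0$. Hence $\tilde n^t\ge n^t/4-5\iota_0/4\ge n^t/8\ge2m$, and no entry is missing.

**Estimators.** For each $x$, draw in advance an infinite independent sequence from $\mathbb P_x$. Let the $i$-th visit to $x$ in a sampling episode move to the $i$-th term. This gives the correct law for the interaction. Generate the counting episodes and the designer's choices from separate random seeds.

Define an *ideal run* in which each estimator reads terms $m+1,\dots,2m$ directly from its sequence, whether or not they have been observed. This run does not use the sampling episodes. The blocks for different pairs $(x,m)$ are disjoint, and each block is read only by its own estimator.

Fix $(x,m)$ and condition on the seeds and all other blocks. The queries to this estimator are now determined by its earlier answers, so Lemma 4.1 applies. There are at most $SAHK$ pairs. Thus all ideal answers are accurate with probability at least $1-SAHK\beta$.

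On (6), the real and ideal runs coincide. If $x$ has a nontrivial estimator, then $m\ge\kappa$ and $n^t(x)<32m$. So $\kappa/m\le c^t(x)$, and (5) follows. Otherwise $n^t(x)<32\kappa$, so $c^t(x)=1$ and $U_x\equiv1$ satisfies (5). The total failure probability is at most $(3+K)SAH\beta\le\delta$. □

### A.2. Proof of Lemma 4.3

Let $G_h(s)$ and $G_h(s,a)$ be the geometric means over $t\in[R]$ of $E^t_h(s)$ and $E^t_h(s,a)$. Fix $x=(h,s,a)$ with $h\le H-2$.

First, the update (3) telescopes:

$$1\ge\pi_h^{R+1}(a|s)=\frac1A\prod_{t=1}^R\frac{E_h^t(s,a)}{E_h^t(s)}.$$

Therefore

$$G_h(s,a)\le A^{1/R}G_h(s).\tag{7}$$

This step is the classical argument for Bayesian mixtures. A similar telescoping is used for optimal design by (Cohen et al., 2019).

Second, put $c=c^R(x)\le c^t(x)$. For $y\in[0,1]$ we have $\min\{1,c+y\}\ge c+(1-c)y$. The lower bound in (5) therefore gives

$$E^t_h(s,a)\ge c+(1-c)\mathbb P_xE^t_{h+1}\qquad\text{for all }t.$$

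As a vector indexed by $t$, the right side is a convex combination of the all-ones vector and the vectors $(E^t_{h+1}(s'))_{t}$. The geometric mean is increasing and concave, so

$$G_h(s,a)\ge c+(1-c)\mathbb P_xG_{h+1}.\tag{8}$$

Now let $F_h=1-\prod_{i=h}^{H-1}(1-c^R(x_i))$. We claim that, under any policy and given any history ending in $s_h$,

$$\mathbb E_\pi[F_h\mid\text{history}]\le A^{(H-1-h)/R}G_h(s_h).$$

For $h=H-1$, this holds because $G_{H-1}(s)\ge\max_ac^R(H-1,s,a)$.

For $h\le H-2$, condition also on $a_h=a$, and put $\rho=A^{(H-2-h)/R}\ge1$. We have $F_h=c+(1-c)F_{h+1}$. By the induction hypothesis, (8) and (7), its conditional mean is at most

$$c+(1-c)\rho\,\mathbb P_xG_{h+1}\le\rho\,G_h(s_h,a)\le\rho A^{1/R}G_h(s_h).$$

This proves the claim. Finally, $F_1\ge1-\exp(-\sum_{h<H}c^R(x_h))\ge W/2$. □

### A.3. Proof of Lemma 4.4

Fix $t$ and run a fresh episode of $\pi^t$. Let $\mathcal F_h$ be its history through $(s_h,a_h)$. Put $Y_h=E_h^t(s_h,a_h)$ for $h\le H-2$, $Y_{H-1}=E^t_{H-1}(s_{H-1})$ and $Y_H=0$.

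For $h\le H-2$, we have $\mathbb E[Y_{h+1}\mid\mathcal F_h,s_{h+1}]=E^t_{h+1}(s_{h+1})$. By (4), (5) and the law of total variance,

$$Y_h\le\mathbb E[Y_{h+1}\mid\mathcal F_h]+\tfrac14\mathrm{Var}(Y_{h+1}\mid\mathcal F_h)+5\bar c^t(x_h).$$

This also holds for $h=H-1$. Indeed, all deployed policies are uniform at that step, so $\bar c^t(H-1,s,a)$ does not depend on $a$ and bounds $E^t_{H-1}(s)$.

Lemma D.1 now gives $\mathbb E_{s_1}E_1^t(s_1)\le20\sum_xd^t(x)\bar c^t(x)$. For each $x$,

$$\sum_{t=1}^R\frac{Bd^t(x)}{\bar n^t(x)+1}=\sum_{t=1}^R\frac{\bar n^t(x)-\bar n^{t-1}(x)}{\bar n^t(x)+1}\le\log(K+1).$$

Consequently,

$$\frac1R\sum_{t=1}^R\mathbb E_{s_1}E^t_1(s_1)\le\frac{2560\,\kappa SAH\log(K+1)}K.$$

Combine this with Lemma 4.3 and the inequality between the geometric and arithmetic means. □

## B. Proof of Planning Phase

We prove Lemma 4.5. If $\lambda>1/4$, the claimed bound exceeds $H$, so assume $\lambda\le1/4$. Let $\tilde Z$ be the return under $\tilde r$. Then

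$$\tilde Z\le Z\le\tilde Z+\lambda H.\tag{9}$$

Fix an initial state $s$. Until the last step, all expectations are conditional on $s_1=s$.

**The returned policy.** Let $\hat b$ be its initial budget. The lower bound in (5) and backward induction give $\mathbb E_{\hat\pi}[(\hat b-\tilde Z)^+]\le HV_1(s,\hat b)$. By (1) and the choice of $\hat b$,

$$\mathrm{CVaR}_\tau^{\hat\pi}(s;\tilde r)\ge\max_{b\in\mathcal B}\{b-HV_1(s,b)/\tau\}.\tag{10}$$

**A competing policy.** Fix any $\pi$. For the reward $\tilde r$, the objective in (1) is piecewise linear with breakpoints in $\mathcal B$. It therefore has a maximizer $b^\star\in\mathcal B$.

Run $\pi$, update the budget from $b_1=b^\star$ as in Algorithm 2, and put $Y_h=V_h(s_h,b_h)$. Since $Y_h\le Q_h(s_h,b_h,a_h)$, the upper bound in (5) gives the hypothesis of Lemma D.1 with $c_h=c^R(x_h)/\lambda$. Also $Y_H\le(b^\star-\tilde Z)^+/H$. Hence

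$$HV_1(s,b^\star)\le(1+2\lambda)\mathbb E_\pi[(b^\star-\tilde Z)^+]+\frac{4H}\lambda\mathbb E_\pi[W].\tag{11}$$

CVaR is nonnegative, so $\mathbb E_\pi[(b^\star-\tilde Z)^+]\le\tau b^\star\le\tau H$. A shortfall bound of this kind is used for regret by (Chen, 2026).

Combining it with (9), (10) and (11) gives

$$\mathrm{CVaR}^\pi_\tau(s;r)-\mathrm{CVaR}^{\hat\pi}_\tau(s;r)\le3\lambda H+\frac{4H}{\lambda\tau}\mathbb E_\pi[W\mid s_1=s].$$

A policy may depend on its initial state. We can therefore average over $s$, take the supremum over $\pi$, and apply Lemma 4.4:

$$\mathrm{Gap}(\hat\pi;r,\tau)\le3\lambda H+\frac{4H\zeta}{\lambda\tau}=7H\sqrt{\zeta/\tau}.\qquad\square$$

## C. Proof of Lower Bound

### C.1. Proof of Theorem 5.1

The construction combines the probability-$\tau$ entrance of (Ni et al., 2024), the waiting state and tree of (Domingues et al., 2021), and nearly uniform transitions as in (Jin et al., 2020).

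**The MDPs.** Let $D$ be the largest power of two with $D\le S/4$. Put

$$d=\lfloor S/8\rfloor,\quad H_0=\lfloor H/4\rfloor,\quad H_1=\lfloor H/2\rfloor,\quad\alpha=24\epsilon/H_1\le72\epsilon/H\le1/2.$$

There are five states named *start*, *choice*, *wait*, *safe* and *reference*. There is also a complete binary tree with $D$ leaves, and there are $2d$ terminal states $(i,\sigma)\in[d]\times\{\pm1\}$. This uses at most $S$ states, and any others are unreachable. The safe, reference and terminal states are absorbing.

- From *start*, every action leads to *choice* with probability $\tau$ and to *safe* otherwise.
- From *choice*, action 1 leads to *reference* and all other actions lead to *wait*.
- From *wait*, action 1 stays and all other actions lead to the root. At step $H_0+2$, every action leads to the root.
- In the tree, action 1 moves left and all other actions move right.

Call a reachable triple $x=(h,\text{leaf},a)$ an *arm*. There are $H_0DA\in[SAH/64,SAH]$ arms. Arm $x$ has a vector $v_x\in\{\pm1\}^d$ and leads to $(i,\sigma)$ with probability $(1+\alpha\sigma v_{x,i})/(2d)$. Every trajectory is absorbed by step $H_0+4+\log_2D\le H-H_1+1$.

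By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$ has inner product above $d/2$ with a given vector. Greedy selection thus gives at least $e^{d/8}\ge e^{S/128}$ vectors with pairwise inner products at most $d/2$.

Put $M'=\min\{M,\lceil e^{S/256}\rceil\}$. The assumption on $S$ gives $(M'+1)SAH\le e^{S/128}$. We can therefore assign to the arms disjoint sets $\mathcal C_x$, each containing $M'+1$ of these vectors. The instances are indexed by $v\in\prod_x\mathcal C_x$.

**The rewards.** For a vector $u$, the reward $r_u$ is nonzero only in the last $H_1$ steps. In each such step it pays $1$ at *safe*, $\frac12+\frac{3\alpha}8$ at *reference*, and $\mathbb I\{\sigma=u_i\}$ at $(i,\sigma)$.

The return is at most $H_1$, and it equals $H_1$ unless *choice* is visited, an event of probability $\tau$. So the CVaR of a policy is its mean return conditional on visiting *choice*.

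Arm $x$ has mean return $H_1(\frac12+\frac\alpha{2d}\langle u,v_x\rangle)$. Take $u\in\mathcal C_x$.

- If $u=v_x$, arm $x$ is better than *reference* by $H_1\alpha/8=3\epsilon$. An $\epsilon$-optimal policy then chooses *reference* with conditional probability at most $1/3$.
- If $u\ne v_x$, every arm is worse than *reference* by at least $3\epsilon$. An $\epsilon$-optimal policy then chooses *reference* with conditional probability at least $2/3$.

This conditional probability can be computed from the policy without knowing $v$. Submitting $r_u$ for all but one $u\in\mathcal C_x$ therefore gives an estimate $\hat v_x$ with $\Pr_v(\hat v_x=v_x)\ge1-\delta$ for all $v$. The law of the exploration phase does not depend on which list will be submitted.

**Change of measure.** Assume that the expected number of episodes is finite on every instance, since otherwise there is nothing to prove. Let $N_x$ count the visits to arm $x$, and let $v,v'$ differ only at $x$. The KL divergence between their transitions at $x$ is at most the $\chi^2$ divergence, which is at most $4\alpha^2/(1-\alpha)\le8\alpha^2$.

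By the chain rule for stopped interactions (Domingues et al., 2021), the KL divergence between the exploration histories is $\mathbb E_v[N_x]$ times this one-step divergence. Data processing and the binary inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ give

$$8\alpha^2\mathbb E_v[N_x]\ge\frac34\log\frac1{\Pr_{v'}(\hat v_x=v_x)}-\log2.$$

Draw $v$ uniformly, and draw $v'_x$ uniformly from $\mathcal C_x\setminus\{v_x\}$. Given $v'$, the vector $v_x$ is uniform among $M'$ wrong values. So the probability in the denominator has mean at most $\delta/M'$. Write $\bar{\mathbb E}$ for expectation averaged over $v$. Jensen's inequality gives

$$8\alpha^2\bar{\mathbb E}[N_x]\ge\tfrac34\log(M'/\delta)-\log2\ge\tfrac14\log(M'/\delta).$$

Given the past, each episode visits at most one arm, and does so with probability at most $\tau$. Hence

$$\bar{\mathbb E}[\text{episodes}]\ge\frac1\tau\sum_x\bar{\mathbb E}[N_x]\ge\frac{SAH}{64}\cdot\frac{\log(M'/\delta)}{32\tau\alpha^2}=\Omega(N^\star).\qquad\square$$

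### C.2. Proof of Theorem 5.2

Combination locks underlie the deployment lower bounds of (Huang et al., 2022; Zhang et al., 2022). Here we track the exact exponent and the dependence on $\tau$.

There are three states, *lock*, *good* and *bad*, of which the last two are absorbing. Draw $\theta\in\mathcal A^{H-1}$ uniformly. Each episode starts in *lock*.

At step 1, with probability $1-3\epsilon\tau$, the episode moves to *good* whatever the action. Otherwise, and at all later steps $h\le H-1$, action $\theta_h$ keeps the episode in *lock* and any other action moves it to *bad*. The only nonzero reward is $1$ at step $H$ in *lock* or *good*.

Let $\omega_\pi(\theta)$ be the probability that $\pi$ plays the sequence $\theta$ when it observes *lock* throughout. The CVaR of $\pi$ is $1-3\epsilon(1-\omega_\pi(\theta))$, and the optimum is $1$. Thus $\pi$ is $\epsilon$-optimal only if $\omega_\pi(\theta)\ge2/3$. A given policy satisfies this for at most one $\theta$.

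Put $g=\lfloor(H-2)/R\rfloor$. Couple the real run with a *truncated run* that uses the same randomness. In deployment $t$ of the truncated run, every action at step $tg+1$ is treated as wrong. Its data through deployment $t$ then depend on $\theta$ only through the first $tg$ digits. In particular, its policies for deployment $t$ depend only on the first $(t-1)g$ digits.

An episode of deployment $t$ can first separate the runs only if it avoids *good* and plays the first $tg+1$ digits correctly. Averaging over the $g+1$ new digits, this has probability at most $3\epsilon\tau A^{-(g+1)}$ in the truncated run. The runs therefore differ with probability at most $3\epsilon\tau N_0A^{-(g+1)}$.

Since $Rg\le H-2$, the truncated output is independent of $\theta_{H-1}$. It is $\epsilon$-optimal with probability at most $1/A\le1/2$. Hence $3/4\le1/2+3\epsilon\tau N_0A^{-(g+1)}$, which is the claim. □

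## D. Technical Lemmas

### D.1. A Comparison Lemma

**Lemma D.1.** *Let $Y_h\in[0,1]$ and $c_h\ge0$ be adapted to a filtration $(\mathcal F_h)_{h\le H}$, and let $0<\lambda\le1/4$. Suppose that for all $h<H$,*

$$Y_h\le\mathbb E[Y_{h+1}\mid\mathcal F_h]+\lambda\mathrm{Var}(Y_{h+1}\mid\mathcal F_h)+c_h.$$

*Then $\mathbb EY_1\le(1+2\lambda)\mathbb EY_H+4\,\mathbb EC$, where $C=\min\{1,\sum_{h<H}c_h\}$.*

*Proof.* On $[0,1]$, the function $\psi(y)=y+2\lambda y^2$ is increasing, 2-Lipschitz and at most $3/2$. Let $\mu_h$ and $v_h$ be the conditional mean and variance above. Then

$$\psi(Y_h)\le\psi(\mu_h)+2\lambda v_h+2c_h=\mathbb E[\psi(Y_{h+1})\mid\mathcal F_h]+2c_h.$$

So $\psi(Y_h)+2\sum_{i<h}c_i$ is a submartingale. Let $T$ be the first $h<H$ with $\sum_{i\le h}c_i\ge1$, or $H$ if there is none. We have $\sum_{i<T}c_i\le C$ and $\psi(Y_T)\le\psi(Y_H)+\frac32C$. Optional stopping and $y\le\psi(y)\le(1+2\lambda)y$ finish the proof. □

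### D.2. Proof of Lemma 4.1

Put $c=\kappa/(15m)$. It suffices to answer $2k$ adaptive queries $(f,\lambda)$ by numbers $y\in[0,1]$ such that, with probability at least $1-\beta$, every answer satisfies

$$|y-pf|\le\lambda\mathrm{Var}_p(f)+c/\lambda.\tag{12}$$

To see this, put $\mu=\lambda/5$ and $v=\mathrm{Var}_p(f)$. Let $y$ answer $(f,\mu)$, and let $y'$ answer $(g,1/2)$ for $g=(f-y)^2$. Since $\mathrm{Var}_p(g)\le pg$, the number $\hat v=2y'+4c$ lies in $[pg,\,3pg+8c]$. Also $v\le pg\le v+|y-pf|\le(1+\mu)v+c/\mu$. Therefore $U=\min\{1,y+\mu\hat v+c/\mu\}$ satisfies

$$0\le U-pf\le\mu(4+3\mu)v+(2+3\mu+8\mu^2)c/\mu\le\lambda v+15c/\lambda.$$

We give one procedure for each term in the definition of $\kappa$, and use the one whose term is smaller.

**The empirical mean.** Let $\hat p$ be the empirical distribution. With probability at least $1-\beta$,

$$m\,\mathrm{KL}(\hat p\|p)\le S\log(m+1)+\log(1/\beta)$$

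(Cover & Thomas, 2006, Theorem 11.2.1). Apply the variational inequality $\hat pg\le\mathrm{KL}(\hat p\|p)+\log pe^g$ to $g=\pm\lambda(f-pf)$. Since $e^g\le1+g+g^2$, the answer $y=\hat pf$ satisfies (12) for all queries simultaneously.

**A chain of reweighted samples.** Here $k$ is finite. Put

$$L=\lceil\log_2m\rceil,\qquad n=\lfloor m/L\rfloor\ge\frac m{2L},\qquad\Lambda=\log(emS),$$

$$N_1=2L(2k+m),\qquad\iota=\log\frac{4LN_1}\beta,\qquad\gamma=\frac{6\Lambda\iota}n.$$

Form $L$ disjoint blocks of $n$ samples, with empirical distributions $\hat p_1,\dots,\hat p_L$. Let $\nu_0$ be the uniform distribution and let $\nu_\ell=\hat p_\ell+\nu_0/n$ for $\ell\ge1$. Level $\ell\in\{0,\dots,L\}$ keeps a weight function $w_\ell$, initially $1$, and the measure $q_\ell(s)=\nu_\ell(s)w_\ell(s)$. The weights persist between queries.

Given $(f,\lambda)$, put $\theta=\lambda/(8(L+1))$ and proceed as follows.

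1. Set $y=q_0f/q_01$. For each sign $\sigma=\pm1$, define $z=\sigma\theta(f-y)$ and $u_\ell=z/(1-2\ell z)$ for $0\le\ell\le L$.
2. In a fixed order, for both signs and all $\ell\in[L]$, perform the *test of type $\ell$*: check whether $q_{\ell-1}u_{\ell-1}\le q_\ell u_\ell+\gamma$.
3. If all tests pass, answer $y$. At the first failure, multiply $w_{\ell-1}$ by $1-2u_{\ell-1}$, multiply $w_\ell$ by $1+u_\ell$, and return to step 1.

After $m$ failures in total, stop testing and answer $0$ from then on. There are thus at most $N_1$ tests. Since $2\ell|z|\le1/4$, we have $|u_\ell|\le2|z|\le1/8$, and the weights stay positive.

Condition on the randomness of the query rule. Let $T_\ell$ be the current number of failures of type $\ell$, with $T_{L+1}=0$. Define

$$\Phi_\ell=p\log w_\ell-\nu_\ell(w_\ell-1),\qquad\Psi=\sum_{\ell=0}^L2^\ell\Phi_\ell,\qquad\Sigma=\sum_{\ell=1}^L2^\ell T_\ell.$$

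*Step 1: failures increase $\Psi$.* The definition of $u_\ell$ gives $(1-2u_{\ell-1})(1+2u_\ell)=1$, so $(1-2u_{\ell-1})(1+u_\ell)^2\ge1$. A failure of type $\ell$ changes $\Psi$ by

$$2^{\ell-1}p\log\big[(1-2u_{\ell-1})(1+u_\ell)^2\big]+2^\ell(q_{\ell-1}u_{\ell-1}-q_\ell u_\ell)\ge2^\ell\gamma.$$

Initially $\Psi=0$. Hence $\Psi\ge\gamma\Sigma$ at all times.

*Step 2: the potential of a fixed weight.* From $\log w\le\log S+w/S-1$ and $p\le S\nu_0$, we always have $\Phi_0\le\log S$.

Now fix $\ell\ge1$ and a positive function $w$ that does not depend on block $\ell$. Let $w'=\min\{w,nS\}$. Since $\log w\le\log w'+w/(nS)$,

$$p\log w-\nu_\ell(w-1)\le p\log w'-\hat p_\ell(w'-1)+1/n.$$

With $\xi=1/(2\Lambda)$, we claim that $\exp(-\xi(e^G-1))\le1-\xi G$ for all $G\le\Lambda$. The function $\xi(e^G-1)+\log(1-\xi G)$ vanishes at $0$, and its derivative has the sign of $1-\xi G-e^{-G}$. This last expression is nonpositive for $G\le0$. It is nonnegative on $[0,\Lambda]$, because it is concave and nonnegative at both endpoints. The claim follows.

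Taking $G=\log w'$ gives $p\,e^{-\xi(w'-1)}\le\exp(-\xi\,p\log w')$. By independence and Markov's inequality, for every $t>0$,

$$\Pr\Big(p\log w-\nu_\ell(w-1)>\frac{2\Lambda t+1}n\Big)\le e^{-t}.\tag{13}$$

*Step 3: counting transcripts.* Fix $\ell\ge1$ and condition on the other blocks. Only tests of types $\ell$ and $\ell+1$ read block $\ell$, and only their failures change $w_\ell$.

For $J\subseteq[N_1]$, simulate the whole interaction with one change: if the $i$-th test has one of these two types, declare it failed exactly when $i\in J$. The final weight $w^J_\ell$ in this simulation does not depend on block $\ell$.

At any moment of the real run, let $J$ be the set of indices of such failures so far. The simulation agrees with the real run up to that moment and never changes $w_\ell$ afterwards. So $w_\ell=w_\ell^J$, where $|J|=T_\ell+T_{\ell+1}$.

Apply (13) with $t=|J|\iota$ to every nonempty $J$. The total failure probability over all levels is at most $L\sum_{j\ge1}(N_1e^{-\iota})^j\le\beta/2$. For empty $J$ we have $\Phi_\ell=0$. Thus, with probability at least $1-\beta/2$, at all times and for all $\ell\ge1$,

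$$\Phi_\ell\le\frac{3\Lambda\iota}n(T_\ell+T_{\ell+1})=\frac\gamma2(T_\ell+T_{\ell+1}).$$

Together with Step 1, this gives $\gamma\Sigma\le\log S+\frac34\gamma\Sigma$. Hence

$$\Sigma\le\frac{4\log S}\gamma<n\le m\le2^L.$$

So the limit of $m$ failures is never reached, and $T_L=0$ throughout.

*Step 4: accuracy.* When $T_L=0$, the real run equals the simulation for level $L$ with $J=\emptyset$. That simulation is independent of block $L$ and tests at most $N_1$ functions $u_L$. Use $e^u\le1+u+u^2$, Markov's inequality and a union bound. With probability at least $1-\beta/4$, all these functions satisfy

$$\hat p_Lu_L\le p(u_L+u_L^2)+\iota/n.$$

Work on this event and the event of Step 3. We have $w_L=1$, $u_L\le z+4Lz^2$, $u_L^2\le4z^2$ and $(\iota+1)/n\le\gamma$. When an answer is given, all tests have passed. So for both signs,

$$0=q_0u_0\le q_Lu_L+L\gamma\le pz+4(L+1)pz^2+(L+1)\gamma.$$

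Dividing by $\theta$ gives

$$|y-pf|\le\frac\lambda2\,p\big[(f-y)^2\big]+\frac{8(L+1)^2\gamma}\lambda.$$

Finally, $p[(f-y)^2]\le\mathrm{Var}_p(f)+|y-pf|$. Rearranging,

$$|y-pf|\le\lambda\mathrm{Var}_p(f)+\frac{16(L+1)^2\gamma}\lambda\le\lambda\mathrm{Var}_p(f)+\frac{768L^3\Lambda\iota}{\lambda m}.$$

Since $m\le K$, this proves (12) with the first term in the definition of $\kappa$. □
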